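# Hold Your Fire! The Depth of Eventual Common Hope under Full Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine rebels may fire once they believe that START occurred and that this is eventual common hope. With $n\ge 3f+1$ agents, the Lifting Lemma of Fruzsa, Kuznets and Schmid reduces this fixed point to one level of eventual mutual hope. We ask how many levels are needed with fewer agents. We consider the asynchronous full-information protocol on a reliable complete network, with $n\ge3$, $1\le f<n$, and the faulty agents fixed in each run. For $n\le 3f$, the number of levels is infinite but never exceeds the ordinal $\omega\cdot2$. This bound is attained whenever $f+4\le n<9f/4$, and the values $\omega$ and $\omega+1$ occur as well. We also find a second sharp threshold: for $f\ge6$ and $n\ge f+4$, believing all finite levels is a safe reason to fire if and only if $n\ge 3f-2$.

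## 1 Motivation and Background

In "Fire!" [5], Fruzsa, Kuznets and Schmid determined what an agent must believe before performing an action FIRE, when up to $f$ of $n$ asynchronous agents are byzantine. Two of their requirements restrict when an agent may act:

- (U) *Unforgeability*: no correct agent fires unless a correct agent has observed the event START.
- (R) *Relay*: once one correct agent fires, every correct agent eventually does.

For every $n$ and $f$, the necessary and sufficient trigger is belief in START together with its *eventual common hope* [5, Theorems 14 and 16]. This is a greatest fixed point, approached by nesting the statement "every correct agent will eventually believe that …".

The Lifting Lemma [5, Lemma 26 and Corollary 27] shows that one level already reaches the fixed point, provided that $n\ge3f+1$ and the system also meets a liveness requirement called Correctness. On the other side of the threshold, [5, Remark 13] gives a three-agent protocol for which one level is too few. How many levels would have been enough?

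To make this a question about $n$ and $f$, we let the agents tell each other everything. Correctness is unachievable for $2f<n\le3f$ (see [14]) and vacuous for $n\le2f$. Eventual common hope, however, remains attainable in some runs for all $n>f$ (Remark 17), and it still marks the earliest safe moment to fire. We call the number of levels needed to identify this moment the *firing depth* $\delta(n,f)$.

**Related work:** Halpern and Moses [7] observed that eventual common knowledge is stronger than the conjunction of its finite approximations. The gap between iterative and fixed-point notions was studied by Barwise [1] and by Heifetz [9], who showed that no transfinite level suffices in the general logic of monotonic belief. These results do not locate the fixed point in a given fault model. The same holds for the axiomatizations of hope [2] and of eventual common knowledge [11]. Other work following [5] includes Fruzsa's thesis [4], a sufficient condition for gaining belief [13], and the communication requirements of Firing Rebels with Relay for $n\ge3f+1$ [14]. We know of no earlier analysis of the depth for $n\le3f$ beyond the example in [5].

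Several of our tools are borrowed. The *corridors* below unroll the covering argument of Fischer, Lynch and Merritt [3], and their triple-intersection condition comes from the $Q^3$ condition of Hirt and Maurer [10]. Reachability between whole runs appears in [6, 8], and the prefix topology on executions appears, for example, in [12].

**Detailed contributions:** We prove that $\delta(n,f)\le\omega\cdot2$ in the full-information system of Section 2. We determine $\delta(n,f)$ exactly, except in the band $9f/4\le n<7f/3$ and at $(n,f)=(12,5)$. For $f=6$, for instance:

| $n$ | 7–9 | 10–13 | 14–15 | 16–18 | $\ge19$ |
|---|---|---|---|---|---|
| $\delta(n,6)$ | $\omega$ | $\omega\cdot2$ | $\omega+1$ | $\omega$ | $1$ |

The value $1$ is the known collapse from [5]. The lower bound $\omega$ is a byzantine counterpart of the observation in [7]: the agents acquire one level after another and never finish. Depth above $\omega$ is a stronger phenomenon. It means that an agent can believe *all* finite levels *at one finite time* and must still hold its fire.

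**Paper organization:** Section 2 fixes the system. Section 3 states the main theorem and develops the upper and lower bounds. Section 4 lists what remains open. The longer proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal A=\{1,\dots,n\}$, where $n\ge3$ and $1\le f<n$, and put $q=n-f$. A *quorum* is a set of at least $q$ agents. The correct agents of a run form an arbitrary quorum, which does not change during the run (but see Remark 18).

A *view* of agent $i$ is a finite sequence of *observations*. An observation is START, an idle step $\mathsf{tick}$, or a pair $(j,m)$ recording a message from some $j\ne i$. Here $m$ is a view of $j$ or the symbol $\bot$, which stands for any malformed message. A *history* is an infinite sequence of observations. Views and histories carry the name of their owner, and prefixes are always finite. Observations nested inside a message do not count as observations of the recipient.

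In the *full-information system* $\mathcal I_{n,f}$, the local state of a correct agent is its view, initially empty. The agent makes at most one observation per round and infinitely many overall. It sends each of its views to all other agents. Messages between correct agents cannot be forged and are delivered at least once, with arbitrary delay and in arbitrary order. Faulty agents send whatever they like. START may occur anywhere at any time, or never.

The atom $\mathit{start}$ holds when some correct agent has observed START. (In [5] it takes effect one round later. This postpones the beliefs below by at most one observation and does not affect the depth.) As usual, $K_i\varphi$ means that $\varphi$ holds at all points with the same local state of $i$, and $\Diamond$ means "now or later". Following [5],
$$B_i\varphi:=K_i(\mathit{correct}_i\to\varphi),\qquad H_i\varphi:=\mathit{correct}_i\to B_i\varphi,\qquad E^{\Diamond H}\varphi:=\bigwedge_{i\in\mathcal A}\Diamond H_i\varphi .$$
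Eventual common hope $C^{\Diamond H}\varphi$ is the greatest fixed point of $\chi\mapsto E^{\Diamond H}(\varphi\wedge\chi)$.

## 3 The Firing Depth Problem

Define the *levels* of hope, for ordinals $\alpha$ and limit ordinals $\lambda$, by
$$\Phi^0:=\top,\qquad \Phi^{\alpha+1}:=E^{\Diamond H}(\mathit{start}\wedge\Phi^\alpha),\qquad \Phi^\lambda:=\bigwedge_{\alpha<\lambda}\Phi^\alpha .$$
They decrease to $C^{\Diamond H}\mathit{start}$.

**Definition 1 (Firing depth).** $\delta(n,f)$ is the least ordinal $\alpha$ such that, for all agents $i$,
$$\mathcal I_{n,f}\models B_i(\mathit{start}\wedge\Phi^\alpha)\leftrightarrow B_i(\mathit{start}\wedge C^{\Diamond H}\mathit{start}).$$

By Lemma 6 below, this is also the least $\alpha$ for which firing upon $B_i(\mathit{start}\wedge\Phi^\alpha)$ satisfies (U) and (R).

**Theorem 2 (Firing depth under full information).** *Let $n\ge3$ and $1\le f<n$. Then $\delta(n,f)\le\omega\cdot2$. Moreover:*

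1. *If $n>3f$, then $\delta(n,f)=1$. Otherwise $\delta(n,f)\ge\omega$.*
2. *If $n\le3f$, and either $n\ge3f-2$ or $n\le f+3$, then $\delta(n,f)=\omega$.*
3. *If $f+4\le n\le3f-3$ and $(n,f)\notin\{(9,4),(12,5)\}$, then $\delta(n,f)\ge\omega+1$, with equality when $n\ge7f/3$.*
4. *If $f+4\le n<9f/4$, then $\delta(n,f)=\omega\cdot2$.*

### 3.1 Modeling

**Definition 3 (Configurations and corridors).** A *configuration* $c$ on a quorum $S$ assigns to each $i\in S$ a view or history $c_i$ of $i$, called an *entry*. It must satisfy the following condition: if $(j,m)$ is an observation of $c_i$ and $j\in S$, then $m$ is a prefix of $c_j$. The configuration is

- *finite* if its entries are views;
- *complete* if its entries are histories and each $c_i$ contains $(j,m)$ for every $j\in S\setminus\{i\}$ and every prefix $m$ of $c_j$;
- *quiet* if no entry has START among its observations.

A *corridor* is a finite or infinite sequence of configurations on quorums $S_1,S_2,\dots$ such that consecutive configurations agree on their common agents and
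$$S_t\cap S_{t+1}\ne\emptyset,\qquad S_t\cap S_{t+1}\cap S_{t+2}=\emptyset .$$
Its *length* is the number of its configurations. It is *complete* if all of them are.

The *size* $|h|$ of a view is the number of its observations plus the sizes of the views it has received. Only finitely many views have a given size. Write $\tau_Nv$ for the longest prefix of $v$ of size at most $N$.

For histories, $v^\nu\to v$ means that each prefix of $v$ is a prefix of $v^\nu$ for all large $\nu$. The closure $\overline Y$ of a set $Y$ of histories thus consists of the histories all of whose prefixes have extensions in $Y$.

**Lemma 4 (Basic properties).**

*(a) The histories of the correct agents of a run form a complete configuration, and every complete configuration arises in this way.*

*(b) If $c$ is a configuration, so is $\tau_Nc$.*

*(c) Let $c$ be complete on $S$, and let $c^\nu$ be complete on $T$ for all $\nu$. If $c^\nu_i\to c_i$ for one $i\in S\cap T$, then this holds for all $i\in S\cap T$. In particular, complete configurations that share an entry agree on all common agents.*

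A *network* is a finite graph with vertices labeled by agents, such that each vertex and its neighbors have pairwise distinct labels. A *cell* is a clique with at least $q$ vertices.

Suppose that each vertex $v$ holds a view $h_v^0$ of its agent, in which every message from the label of a neighbor $w$ is a prefix of $h_w^0$. Obtain $h_v^{r+1}$ from $h_v^r$ by appending a tick and then, as messages, all prefixes of $h_w^r$ for all neighbors $w$. The limits $h_v^\infty$ form a complete configuration on every cell. We call this *running* the network.

**Lemma 5 (Completion).** *A corridor of finitely many finite configurations extends entrywise to a complete corridor on the same quorums, without adding any START. An agent of $S_t$ that lies in neither adjacent quorum receives new messages only from $S_t$.*

*Proof.* For each $t$, take a clique with vertices $(i,t)$, $i\in S_t$. Identify $(i,t)$ with $(i,t+1)$ whenever both exist. Each vertex lies in at most two cliques, which are consecutive, so the result is a network. Run it. ∎

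For a set $Y$ of histories, let $Y^+$ consist of $Y$ and all entries of complete configurations that *meet* $Y$, i.e., have an entry in $Y$. Let $Y_0$ be the set of entries of quiet complete configurations, and define
$$R_0:=\overline{Y_0},\qquad R_{\alpha+1}:=\overline{R_\alpha^+},\qquad R_\lambda:=\overline{\textstyle\bigcup_{\alpha<\lambda}R_\alpha}.$$

**Lemma 6 (Translation).** *$B_i(\mathit{start}\wedge\Phi^\alpha)$ holds iff the view of $i$ has no extension in $R_\alpha$. Level $\Phi^{\alpha+1}$ fails in a run iff the run's configuration meets $R_\alpha$. Furthermore, the following are equivalent: $\alpha\ge\delta(n,f)$; $R_\alpha^+=R_\alpha$; firing upon $B_i(\mathit{start}\wedge\Phi^\alpha)$ satisfies (U) and (R).*

### 3.2 Sufficient Levels of Hope

The definition of $R_\alpha$ alternates a change of run with a passage to the limit. We show that only one intermediate limit matters. Put
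$$Y_{k+1}:=Y_k^+,\qquad Z_0:=\overline{\textstyle\bigcup_k Y_k},\qquad Z_{m+1}:=Z_m^+ .$$

Consider a sequence of complete configurations in which consecutive ones share an entry. If three consecutive quorums have a common agent, Lemma 4(c) lets us delete the middle configuration. Shortest sequences are therefore corridors, which gives:

- **(D1)** $v\in Y_k$ iff $v$ is an entry of the first configuration of a complete corridor of length at most $k+1$ whose last configuration is quiet.
- **(D2)** For $v\notin Z_0$, we have $v\in Z_m$ iff $v$ is an entry of the first configuration of a complete corridor of length at most $m$ whose last configuration meets $Z_0$.

**Lemma 7 (Long corridors erase evidence).** *If $h$ is a prefix of an entry of the first configuration of a corridor of length at least $|h|+2$, then $h$ has an extension in $\bigcup_kY_k$. Hence every history that is an entry in an infinite corridor lies in $Z_0$.*

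*Proof.* Let $N=|h|$ and keep the first $N+2$ configurations. Identify entries as in Lemma 5. If an entry first appears in configuration $t$, truncate it to size at most $\max(0,N+1-t)$.

Within one configuration these bounds differ by at most one, and a message is strictly smaller than a view containing it. So we still have a corridor. The prefix $h$ survives, and the last configuration consists of empty views. Apply Lemma 5 and (D1). ∎

Call a complete configuration $c$ *mixed* if it has entries both inside and outside $Z_0$. Let $J(c)$ be the set of agents whose entries lie outside. The next lemma shows that a mixed configuration is always accompanied by an infinite corridor that avoids $J(c)$.

**Lemma 8 (Finite levels and mixed configurations).**

*(a) $(\overline{Y_k})^+\subseteq\overline{Y_{k+1}}$ for all $k$.*

*(b) Let $c$ be mixed on $S$. For every $N$, there is an infinite corridor $d^1,d^2,\dots$ on quorums $S_1,S_2,\dots$, whose entries are views of size at most $N$, such that for all $t$:*
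$$S_t\cap J(c)=\emptyset,\qquad S\cap S_t\cap S_{t+1}\ne\emptyset,\qquad d^t\text{ agrees with }\tau_Nc\text{ on }S\cap S_t .$$

Such a corridor remains available however long the agents of $S$ go on talking among themselves. This is the key to the next step.

**Lemma 9 (Levels above $\omega$).** *$(\overline{Z_m})^+\subseteq\overline{Z_{m+1}}$ for all $m$.*

**Theorem 10 (Transfinite Lifting).** *For finite $k$ and $m$, we have $R_k=\overline{Y_k}$ and $R_{\omega+m}=\overline{Z_m}$. Moreover, $\delta(n,f)\le\omega\cdot2$ and*
$$\mathcal I_{n,f}\models\Phi^{\omega\cdot2}\leftrightarrow C^{\Diamond H}\mathit{start}.$$

*Proof.* The two formulas for $R$ follow by induction from Lemmas 8(a) and 9.

We claim that $\bigcup_m\overline{Z_m}$ is closed. Suppose that $v$ lies in its closure but in no $\overline{Z_m}$, and let $h$ be a prefix of $v$. Some longer prefix of $v$ has no extension in $Z_{|h|+1}$, but has one in some later $Z_m$. By (D2), that extension begins a corridor of length at least $|h|+2$. By Lemma 7, $h$ has an extension in $\bigcup_kY_k$. As $h$ was arbitrary, $v\in Z_0$, a contradiction.

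Thus $R_{\omega\cdot2}=\bigcup_mR_{\omega+m}$. By Lemma 6, $\Phi^{\omega\cdot2+1}$ fails only where some $\Phi^{\omega+m+1}$ fails. Hence $\Phi^{\omega\cdot2}$ is the fixed point. ∎

Mixed configurations exist only when there are enough faulty agents.

**Lemma 11 (Size of mixed configurations).** *If $c$ is mixed, then $n\ge f+4$ and $n+2|J(c)|<3f$.*

**Corollary 12.** *If $n>3f$, then $\delta(n,f)=1$. If $n\ge3f-2$ or $n\le f+3$, then $\delta(n,f)\le\omega$. If $n\ge7f/3$, then $\delta(n,f)\le\omega+1$.*

*Proof.* For $n>3f$, any three quorums intersect. Then (D1) gives $Y_2=Y_1$, so $R_2=R_1$. In a run where everyone is correct and only $i$ observes START, the other histories form a quiet configuration. So the history of $i$ lies in $R_1\setminus R_0$, and the depth is exactly $1$.

In the second case there are no mixed configurations, by Lemma 11. Hence $Z_0^+=Z_0$.

In the third case, every mixed $c$ has $|J(c)|<(3f-n)/2\le n-2f$. Two complete configurations that share an entry share at least $n-2f$ entries. So if one of them meets $Z_0$, so does the other. Hence $Z_2=Z_1$. ∎

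### 3.3 Necessary Levels of Hope

For the lower bounds, we record a network in the agents' views. Number its vertices, and let $h_v^0$ consist of

- as many ticks as the number of $v$,
- then START,
- then $(j,\bot)$ for every agent $j$ that labels neither $v$ nor a neighbor of $v$.

Run the network. A *path* is a sequence of cells in which consecutive cells intersect and no three consecutive cells share a vertex. It *starts at* $v$ if its first cell contains $v$.

**Lemma 13 (Tracing).** *Let $r\ge1$. Suppose a complete corridor of length at most $L$ has an extension of $h_v^{L+r}$ in its first configuration. Then its quorums label the cells of a path starting at $v$, and the entry corresponding to each vertex $w$ extends $h_w^r$. Moreover:*

*(i) $h_v^\infty\notin R_k$ for all finite $k$.*

*(ii) If an infinite path starts at $v$, then $h_v^\infty\in Z_0$.*

*(iii) If all paths starting at $v$ have length less than $L$, then $h_v^{L+1}$ has no extension in $Z_0$.*

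**Corollary 14.** *If $n\le3f$, then $\delta(n,f)\ge\omega$.*

*Proof.* Take the complete graph on $\mathcal A$ and split it into three nonempty sets of size at most $f$. Their complements, repeated cyclically, form an infinite path. By (i) and (ii), $R_k\ne R_\omega$ for every finite $k$. ∎

To get beyond $\omega$, we build a cell that touches an infinite path but from which no path can continue for long. A tail of further cells then adds one level per cell.

**Lemma 15 (Cells with a tail).** *Let $s\ge1$, $q\ge s+3$ and $n<3f-3s$. Then $\delta(n,f)>\omega$. If also $s=\max(1,n-2f)$, then $\delta(n,f)>\omega+m$ for every finite $m$.*

For $s=1$, this reaches $n=3f-4$. The last step to the threshold uses agents whose possible views are mutually incompatible.

**Lemma 16 (The boundary case).** *If $f\ge6$, then $\delta(3f-3,f)>\omega$.*

*Proof of Theorem 2.* The general bound is Theorem 10. Items 1 and 2 follow from Corollaries 12 and 14. Item 3 follows from Lemma 15 with $s=1$, Lemma 16, and Corollary 12.

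For item 4, the inequalities $f+4\le n<9f/4$ imply $f\ge4$ and hence $n<3f-3$. Put $s=\max(1,n-2f)$. If $s=1$, the hypotheses of Lemma 15 follow. If $s=n-2f$, then $q=s+f\ge s+3$, and $n<3f-3s$ is equivalent to $4n<9f$. ∎

**Remark 17 (Common hope is attainable).** The levels do not simply converge to falsity. Run the network consisting of a single $q$-clique. By Lemma 13(iii), no $h_w^4$ has an extension in $Z_0$. A complete configuration containing an extension of $h_v^5$ has this clique as its quorum, and its entries extend the views $h_w^4$. It shares entries with no other complete configuration. So $h_v^5$ has no extension in any $Z_m$, and an agent with this view may fire.

**Remark 18 (Late failures).** Suppose that agents may turn faulty at any time, as in [5], and that $n>2f$. Let the configuration $c$ of a run, on quorum $S$, consist of the histories of the forever correct agents. By induction, $\Phi^{\alpha+1}$ still fails iff $c$ meets $R_\alpha$.

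Indeed, the only new reason for $i$ to doubt $\Phi^\alpha$ at a prefix $h$ of $c_i$ is a run violating $\Phi^\alpha$ in which $i$ has view $h$ and fails later. Some $j\in S$ stays correct in that run, and its history there extends every message from $j$ in $h$. If this happens for arbitrarily long $h$, one $j$ recurs infinitely often, so $c_j\in R_\alpha$ already.

Hence $\Phi^{\omega\cdot2}$ is still the fixed point, and for $2f<n<9f/4$ no earlier level is.

## 4 Conclusions and Future Work

In the full-information system, the Lifting Lemma has a counterpart for all $n$ and $f$ considered here, with $\omega\cdot2$ levels in place of one. No smaller ordinal works in general. For $f\ge6$ and $n\ge f+4$, there are two sharp thresholds: one level suffices exactly when $n\ge3f+1$, and all finite levels together suffice exactly when $n\ge3f-2$.

We have not determined the depth for $9f/4\le n<7f/3$. There it lies between $\omega+1$ and $\omega\cdot2$, except that our lower bound at $(9,4)$ is only $\omega$. At $(12,5)$, it is $\omega$ or $\omega+1$. The main obstacle in the band is an extremal question: how large can $J(c)$ be for a mixed configuration $c$? Incomplete networks are also open, since Lemma 4(c) relies on direct channels.

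## Appendix

**Proof of Lemma 4.** (a) The first claim restates the assumptions on channels. Conversely, given a complete configuration on $S$, schedule its observations one per round, ordered by the size of the prefix that each one ends. Each size occurs at most $n$ times. A message is smaller than the prefix ended by its receipt, so a sender in $S$ has already sent it. The agents outside $S$ are faulty and supply the remaining messages.

(b) A message from $j\in S$ in $\tau_Nc_i$ is a prefix of $c_j$ of size less than $N$. It is therefore a prefix of $\tau_Nc_j$.

(c) Let $j\in S\cap T$ with $j\ne i$, and let $m$ be a prefix of $c_j$. Then $(j,m)$ occurs in $c_i$, hence in $c^\nu_i$ for large $\nu$. So $m$ is a prefix of $c^\nu_j$. For the last claim, take a constant sequence. ∎

**Proof of Lemma 6.** We show by induction that $\Phi^\alpha$ is constant along each run and that $R_\alpha=\overline{V_\alpha}$. Here $V_\alpha$ is the set of histories of correct agents in runs that are quiet or violate $\Phi^\alpha$. The zero and limit cases are immediate.

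At a point where $\mathit{start}$ is false, the correct views form a quiet configuration. By Lemma 5, it has a quiet completion. Consequently, $B_i(\mathit{start}\wedge\Phi^\alpha)$ fails at a view iff that view has an extension in $V_\alpha$, or equivalently in $R_\alpha$.

This belief therefore persists once acquired, and a correct agent never acquires it iff its history lies in $R_\alpha$. So $\Phi^{\alpha+1}$ fails, at any time, iff the run's configuration meets $R_\alpha$. Every run contributing to $V_\alpha$ does so. Thus $V_\alpha\subseteq V_{\alpha+1}$ and $R_\alpha^+=R_\alpha\cup V_{\alpha+1}$. This gives $R_{\alpha+1}=\overline{V_{\alpha+1}}$ and completes the induction.

A closed set is determined by the prefixes of its members. Hence $\alpha\ge\delta(n,f)$ iff the sequence $R$ is constant from $\alpha$ on, which holds iff $R_\alpha^+=R_\alpha$. Under the stated firing rule, a correct agent fires iff its history is outside $R_\alpha$, so this equality is exactly (R). Finally, (U) holds because the beliefs of correct agents are true. ∎

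**Proof of Lemma 8.** Let $c$ be complete on $S$, with $c_i\in Z_0$. By (D1), there are complete corridors $c^{\nu,1},\dots,c^{\nu,\ell_\nu}$ ending in quiet configurations, with $c^{\nu,1}_i\to c_i$. If $c_i\in\overline{Y_k}$, choose them with $\ell_\nu\le k+1$. By passing to a diagonal subsequence, assume that $\ell_\nu$ is constant or tends to infinity, and that for each $t$ the quorum of $c^{\nu,t}$ is eventually a fixed set $S_t$.

Call $t$ *anchored* if $S\cap S_t\ne\emptyset$ and $c^{\nu,t}_j\to c_j$ for all $j\in S\cap S_t$. By Lemma 4(c), the index $1$ is anchored. By the same lemma, if $t$ is anchored and $S\cap S_t\cap S_{t+1}\ne\emptyset$, then $t+1$ is anchored. This leaves two cases.

*Case 1: some anchored $t$ is the last index or satisfies $S\cap S_t\cap S_{t+1}=\emptyset$.* For every $N$ and all large $\nu$, the sequence
$$\tau_Nc,\ \tau_Nc^{\nu,t},\ \dots,\ \tau_Nc^{\nu,\ell_\nu}$$
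is a corridor of length at most $\ell_\nu+1$ with a quiet last configuration. By Lemma 5 and (D1), every entry of $\tau_Nc$ has an extension in $Y_{\ell_\nu}$. So all entries of $c$ lie in $Z_0$. If $\ell_\nu\le k+1$, they lie in $\overline{Y_{k+1}}$.

*Case 2: $\ell_\nu\to\infty$, and every $t$ is anchored with $S\cap S_t\cap S_{t+1}\ne\emptyset$.* For $j\in S\cap S_t$, the entry $c_j$ is a limit of members of $\bigcup_kY_k$, so it lies in $Z_0$.

Fix $N$. For every $L$ and all large $\nu$, the configurations $\tau_Nc^{\nu,1},\dots,\tau_Nc^{\nu,L}$ form a corridor on $S_1,\dots,S_L$ that agrees with $\tau_Nc$ on $S$. Only finitely many configurations have entries of size at most $N$. König's lemma therefore yields an infinite corridor with the same properties.

Bounded lengths force Case 1, which proves (a). A mixed $c$ forces Case 2, which proves (b). ∎

**Proof of Lemma 9.** We first prove a claim.

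*Claim.* Let $b$ be mixed on $T$. Let $b'$ be a complete configuration on $T$ extending $\tau_Nb$, in which the agents outside $J(b)$ receive new messages only from $T$. Then $b'$ meets $Z_0$.

Take the infinite corridor given by Lemma 8(b) for $b$ and $N$. In it, replace every entry of an agent $j\in T$ by $b'_j$. These agents lie outside $J(b)$, so their messages from outside $T$ are unchanged. Their messages from inside $T$ are consistent because $b'$ is a configuration. Messages from them in other entries remain prefixes. So we again have an infinite corridor, and it contains an entry of $b'$. Lemma 7 proves the claim.

Now let $c$ be a complete configuration on $S_0$ that meets $\overline{Z_m}$. We must show that all its entries lie in $\overline{Z_{m+1}}$. We may take $m$ minimal. The case $m=0$ is trivial because $Z_0$ is closed, so let $m\ge1$.

Choose $c_i\in\overline{Z_m}$ and histories $v^\nu\in Z_m\setminus Z_{m-1}$ with $v^\nu\to c_i$. By (D2), each $v^\nu$ begins a complete corridor $c^{\nu,1},\dots,c^{\nu,m}$ whose last configuration meets $Z_0$. We may assume that the quorums $S_1,\dots,S_m$ do not depend on $\nu$. By Lemma 4(c) and the minimality of $m$, for large $\nu$,
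$$c^{\nu,1}_j\notin Z_{m-1}\quad\text{for all }j\in S_0\cap S_1. \tag{$*$}$$

If $m\ge2$, all entries of $c^{\nu,2}$ lie in $Z_{m-1}$. Thus $(*)$ gives $S_0\cap S_1\cap S_2=\emptyset$.

Furthermore, $c^{\nu,m}_j\notin Z_0$ for all $j\in S_{m-1}\cap S_m$. For $m=1$ this is $(*)$, and for $m\ge2$ it follows from $v^\nu\notin Z_{m-1}$. Hence $c^{\nu,m}$ is mixed, with $J(c^{\nu,m})\supseteq S_{m-1}\cap S_m$.

Fix $N$. For large $\nu$, the sequence $\tau_Nc,\tau_Nc^{\nu,1},\dots,\tau_Nc^{\nu,m}$ is a corridor. Complete it by Lemma 5. By the claim with $b=c^{\nu,m}$, its last configuration meets $Z_0$. So every entry of $\tau_Nc$ has an extension in $Z_{m+1}$. Since $N$ was arbitrary, the lemma follows. ∎

**Proof of Lemma 11.** Let $c$ be mixed on $S$, put $J=J(c)$, and take a corridor from Lemma 8(b).

The sets $S\cap S_t\cap S_{t+1}$ are nonempty subsets of $S\setminus J$. For $t=1,2,3$ they are pairwise disjoint, since a common element of two of them would lie in three consecutive quorums. Hence $|S|\ge4$. If $q\le3$, we could restrict $c$ to a mixed configuration on three agents, contradicting this bound. So $n\ge f+4$.

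Put $U=\mathcal A\setminus J$ and $g=f-|J|$. Each set $U\setminus S_t$ has at most $g$ elements, and any three consecutive ones cover $U$. Thus $|U|\le3g$, which says $n+2|J|\le3f$.

Suppose equality holds. Then $q=2g$, and any three consecutive sets $U\setminus S_t$ partition $U$. Fix $N$ and the corresponding corridor $(d^t)$. For $x\in U$, let $e_x$ be the longest view that is a prefix of $d^t_x$ for all but finitely many $t$ with $x\in S_t$. It exists because such views are pairwise comparable and have size at most $N$.

We check that $e$ is a configuration on $U$. Let $(y,m)$ occur in $e_x$, and let $t$ be large with $y\in S_t$. Then $y\in S_{t'}$ for some $t'=t\pm1$, and $S_t\cup S_{t'}=U$. So $x$ occurs together with the entry $d^t_y$ in $d^t$ or $d^{t'}$, which makes $m$ a prefix of $d^t_y$. Hence $m$ is a prefix of $e_y$. Note also that $e$ agrees with $\tau_Nc$ on $S\cap U$.

Fix $i\in J$. Choose $S'\subseteq S$ of size $q$ that contains $i$ and at least two agents of $U$. Choose disjoint sets $F_1,F_2\subseteq U$ of size $g$ that both meet $S'$ and together cover $S'\cap U$. Repeating
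$$\tau_Nc|_{S'},\qquad e|_{U\setminus F_1},\qquad e|_{U\setminus F_2}$$
cyclically gives an infinite corridor. By Lemma 7, $\tau_Nc_i$ has an extension in $\bigcup_kY_k$. This holds for every $N$, so $c_i\in Z_0$, contradicting $i\in J$. ∎

**Proof of Lemma 13.** The initial ticks ensure that a history extends at most one of the views $h_w^0$.

Let $c$ be a complete configuration on $S$ with an entry extending $h_v^{r+1}$, where $r\ge1$. Because of the observations $(j,\bot)$, the set $S$ labels a set $C$ consisting of $v$ and some of its neighbors. The entry for each $w\in C$ extends $h_w^r$.

Let $w,w'\in C$ be distinct, and let $j$ label $w'$. The view $h_w^0$ cannot contain $(j,\bot)$, so $w$ has a neighbor $w''$ labeled $j$. Then $h_w^r$ contains $(j,h^0_{w''})$. Both $h^0_{w''}$ and $h^0_{w'}$ are thus prefixes of $c_j$, so $w''=w'$. Hence $C$ is a cell.

Apply this step along the corridor, losing one round each time. A shared entry determines a shared vertex, and three cells with a common vertex would have a common label. This proves the tracing statement.

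A traced configuration is never quiet. Together with (D1), this gives (i). It also gives (iii): a corridor of length at most $L$ does not end in a quiet configuration, and the first $L$ configurations of a longer one would trace a path of length $L$.

For (ii), two intersecting cells lie in the closed neighborhood of one vertex. Their common labels are therefore exactly the labels of their common vertices. So the histories $h^\infty_w$ turn an infinite path into an infinite corridor, and Lemma 7 applies. ∎

**Proof of Lemma 15.** *The core.* We use a blow-up of the graph known as the 3-sun. Put
$$\mu=\max(3q+s-n,\ q-s),\qquad \varepsilon=\mu-q .$$
The hypothesis $n<3f-3s$ gives $2\varepsilon<q-s$. Let $M=\{1,\dots,\mu\}$ and $X=\{1,\dots,q-s\}$. Let $M_1,M_2,M_3$ be the residue classes of $M$ modulo $3$. They are nonempty, and $|M_t|\ge\varepsilon$ because $\mu>3\varepsilon$.

Form $T_t$ by adding $|M_t|-\varepsilon$ new vertices to $M\setminus M_t$. Form $C_0$ by adding a set $J$ of $s$ new vertices to $X$. These four sets each have size $q$. The *core* is the union of the cliques $M,T_1,T_2,T_3,C_0$. It has $3q+s-\mu\le n$ vertices, which we label with distinct agents.

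The cells of the core are $C_0$, the sets $T_t$, and the subsets of $M$ with at least $q$ elements. A cell of the last kind omits at most $\varepsilon<|X|/2$ vertices of $X$. Since $|X|\ge3$, each $T_t$ also omits less than half of $X$, except that one of them omits exactly half when $|X|=4$. Hence:
$$\text{any two cells of the core share a vertex of }X. \tag{$**$}$$
On the other hand, $T_1,T_2,T_3,T_1,\dots$ is an infinite path.

*The tail.* For the first assertion, take $m=0$. For the second, take any $m$ and attach $q$-cliques $C_1,\dots,C_m$ as follows. The clique $C_1$ shares exactly $J$ with $C_0$. For $t\ge1$, the clique $C_{t+1}$ shares with $C_t$ exactly $s$ vertices, all outside $C_{t-1}$. The remaining $q-s$ vertices of each clique are new, with distinct labels that do not occur in the preceding clique. This is possible because $s=\max(1,n-2f)$ gives $q-s\le f$ and $2s\le q$.

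The result is a network whose only additional cells are $C_1,\dots,C_m$. By Lemma 13(ii), $h_v^\infty\in Z_0$ for all $v\in X$.

*Paths from the tail are short.* Any three consecutive cells of a path are distinct. A path of length at least three beginning in one of $C_0,\dots,C_m$ therefore cannot pause or turn back along the tail. If it passes from $C_0$ to another cell of the core, it must stop there, by $(**)$. So every path beginning in one of $C_0,\dots,C_m$ has length at most $m+2$. Lemma 13(iii) gives:
$$h_v^{m+4}\text{ has no extension in }Z_0\quad\text{for }v\in J\cup C_1\cup\dots\cup C_m. \tag{$***$}$$

*The separation.* Choose $u\in J$ if $m=0$, and $u\in C_m\setminus C_{m-1}$ otherwise. The cells $C_m,\dots,C_0$ show that $h_u^\infty\in Z_{m+1}$.

Suppose an extension of $h_u^{2m+4}$ lies in $Z_m$. By $(***)$, it is outside $Z_0$. By (D2), it begins a complete corridor of length at most $m$ whose last configuration meets $Z_0$. By Lemma 13, this corridor traces cells among $C_m,\dots,C_1$, and its entries extend the corresponding views $h_v^{m+4}$. This contradicts $(***)$.

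Hence $h_u^\infty\in R_{\omega+m+1}\setminus R_{\omega+m}$, and $\delta(n,f)>\omega+m$. ∎

**Proof of Lemma 16.** It suffices to construct a mixed configuration. Put $g=f-1\ge5$, so that $n=3g$ and $q=2g-1$.

Split the agents into $i,p,p'$ and three groups $G_1,G_2,G_3$ of size $g-1$. Choose distinct agents $w,z\in G_1$, $x\in G_2$ and $y\in G_3$. Choose a set $O$ of $g+1$ agents that contains $p,p',w,x,y,z$ but not $i$. Put $S=\mathcal A\setminus O$ and $X=S\setminus\{i\}$. Then $|S|=q$ and $|X|=2g-2$.

*The views.* With juxtaposition denoting concatenation and $b\in\{0,1\}$, define
$$\begin{aligned}
&h_p=(i,\bot)(p',\bot),\qquad h_{p'}=(i,\bot)(p,\bot),\\
&h_o=(i,\bot)(p,h_p)\quad\text{for }o\in O\setminus\{p,p',w\},\\
&z_0=h_z\,\mathsf{tick},\qquad z_1=h_z\,\mathrm{START},\qquad x_b=h_x\,(z,z_b),\qquad y_b=h_y\,(z,z_b),\\
&\pi=h_p\,(x,x_0)(y,y_1),\qquad \pi'=h_{p'}\,(x,x_1)(y,y_0),\\
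&h_w=(i,\bot)(p,h_p)(p,\pi)(p',\pi').
\end{aligned}$$
For $a\in X$, let $h_a$ be START followed by $(o,h_o)$ for all $o\in O$. Let $h_i$ be START, followed by $(o,\bot)$ for all $o\in O$ and $(a,h_a)$ for all $a\in X$. Complete the configuration $(h_a)_{a\in S}$ by Lemma 5, and call the result $c$.

*The entries of $X$ lie in $Z_0$.* Consider the following six configurations. Agents $a\in X$ have entry $c_a$, and agents $o\in O$ have entry $h_o$ unless another is listed.

| Quorum | Other entries |
|---|---|
| $G_1\cup G_2\cup\{p\}$ | $z_0,\ x_0,\ \pi$ |
| $G_2\cup G_3\cup\{p'\}$ | $x_0,\ y_1$ |
| $G_3\cup G_1\cup\{p\}$ | $y_1,\ z_1,\ \pi$ |
| $G_1\cup G_2\cup\{p'\}$ | $z_1,\ x_1,\ \pi'$ |
| $G_2\cup G_3\cup\{p\}$ | $x_1,\ y_0$ |
| $G_3\cup G_1\cup\{p'\}$ | $y_0,\ z_0,\ \pi'$ |

In each row, every message from a member of the quorum is a prefix of that member's entry. Cyclically consecutive rows agree on their common group, and no agent occurs in three consecutive rows. Repeating the rows gives an infinite corridor. By Lemma 7, $c_a\in Z_0$ for all $a\in X$.

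*The entry of $i$ does not.* We use two observations about an arbitrary configuration.

1. If the entry of some $o\in O$ extends $h_o$, then the quorum omits $i$ and at least one of $p,p'$.
2. If the entry of $w$ extends $h_w$, then the quorum cannot contain $x,y,z$ together with $p$ or $p'$. Otherwise, the entry of $z$ would extend both $z_0$ and $z_1$.

Suppose an extension of $h_i$ begins a complete corridor that ends in a quiet configuration. The first quorum avoids $O$, so it is $S$, and its entries extend the views $h_a$. All of these contain START, so neither of the first two configurations is quiet. There are thus second and third quorums $T,T'$, with $S\cap T\cap T'=\emptyset$.

If $i\in T$, then $T=S$, contradicting $T\cap T'\ne\emptyset$. So $T$ shares an agent of $X$ with $S$, and the entry of every $o\in T\cap O$ extends $h_o$. By the two observations, $|T\cap O|\le g-1$. Hence $|T\cap X|\ge g$, and therefore $|T'\cap X|\le g-2$.

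The quorum $T'$ shares an agent of $O$ with $T$. By the first observation, it omits $i$ and has at most $g$ agents in $O$. Thus $|T'|\le2g-2<q$, a contradiction.

By (D1), $h_i$ has no extension in $\bigcup_kY_k$. So $c_i\notin Z_0$, and $c$ is mixed. ∎
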